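# How Much Search Certifies Stability? Optimal Black-Box Tests on Finite Data Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

We study tests that certify the stability of a black-box learning algorithm at sample size $n$ from $N$ observations, with no assumption on the algorithm or the distribution. On a data space of size $D$, Luo and Barber showed that such tests have little power until they can afford to search the space. They left open what larger budgets achieve, and we answer this question for large $D$. The optimal power is a step function of the budget, constant between $D^k$ and $D^{k+1}$ calls, and the height of each step is given by an isoperimetric quantity. We also find the exchange rate between data and computation. With $N=n+m$ observations, $m=o(n)$, and $D^b$ calls, the optimal power converges to an explicit Gaussian expression in $b(b+m)/n$. With $N=\kappa n$ for any fixed $\kappa>1$, polynomially many calls give power one, and we determine the degree of the polynomial to first order as the level tends to zero. The tests check stability near the observed sample and extend the result to the distribution through a smooth envelope.

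## 1 Introduction

Many guarantees in learning theory assume that the learning algorithm is stable, meaning that removing one training point rarely changes its predictions by much. For complicated algorithms this cannot be proved by hand, so one would like to test it by running the algorithm. Kim and Barber (2023) showed that on infinite data spaces this requires many independent training sets. Luo and Barber (2024a) extended the result to finite spaces, for tests that cannot afford a single pass over the space. They asked whether the gap between the upper and lower bounds on power can be closed for general budgets. The gap is wide. On a space of size $D$, their obstruction disappears by $D$ calls, while checking every training set of size $n$ takes about $D^n$ calls.

In this work, we close the gap for large $D$. Our starting point is an idea that Elmecker-Plakolm and Wicker (2026) developed for generalization bounds. They verify a property on all datasets near the observed one, form a log-Lipschitz envelope of the result, and use concentration of that envelope to reach a conclusion about the unknown distribution. For black-box testing, this suggests that a local search can replace a global one. We identify the right neighborhood and prove that searching it is optimal among all adaptive tests.

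The neighborhood consists of the training sets made of observed points and at most $k$ arbitrary points. A budget between $D^k$ and $D^{k+1}$ suffices to search it and achieves nothing more. The table lists the resulting cost of certifying, with high power, an algorithm that is stable on every dataset. Here $\alpha$ is the level, $\tau$ is the stability margin in Eq. (1), $z_a=\Phi^{-1}(1-a)$, and $v_\kappa>0$ solves $v=\kappa(1-e^{-v})$.

| Observations | Necessary and sufficient $\log_D(\text{calls})$, to first order |
|---|---|
| $N=n$ | $(z_\alpha+z_\tau)\sqrt n/2$ |
| $N=n+m$, $\sqrt n\ll m\ll n$ | $(z_\alpha+z_\tau)^2\,n/(4m)$ |
| $N=\kappa n$, $\kappa>1$, small $\alpha$ | $\log(1/\alpha)/v_\kappa$ |

The bounded-differences argument of Elmecker-Plakolm and Wicker works at radius $\sqrt n$, which is too large for the last two rows. We therefore average the envelope over random subsamples and prove two concentration inequalities for this average. For the converse, we hide an extremal configuration of the isoperimetric problem inside the algorithm.

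## 2 Related Works

**Testing Stability.** Consider an algorithm with instability probability $\delta^*$, tested against a threshold $\delta$ on a space $\mathcal X\times\mathcal Y$. Luo and Barber (2024a) bound the power by roughly $\alpha\big((1-\delta^*)/(1-\delta)\big)^{N/n}$ when the budget is much smaller than $\max(|\mathcal X|,|\mathcal Y|)$. Sample splitting nearly attains this bound. Their Section 4 poses the question for larger budgets, and Luo and Barber (2024b, Remark 1) raise the analogous question for risk. We know of no earlier lower bound that is superlinear in $D$.

**Certified and Assumption-Free Stability.** Elmecker-Plakolm and Wicker (2026) obtain their envelope from the smooth sensitivity of Nissim et al. (2007) and compute it with a white-box verifier. They do not consider black-box access or whether their radius is necessary. Soloff et al. (2024) and Barber and Samworth (2026) enforce stability by ensembling. Our tests leave the algorithm unchanged.

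**Concentration and Isoperimetry.** The idea that a denser sample comes within a bounded number of points of a likely event appears in Talagrand (1995) and in the theory of coarse thresholds (Friedgut, 1999). We also need a random search to find that event. Our first inequality is accordingly a form of reverse hypercontractivity (Borell, 1982; Mossel et al., 2013) for subsampling, restricted to log-Lipschitz functions. Our second adapts the functional inequality of Bobkov (1997) and integrates it along a path of product measures, as Tillich and Zémor (2000) did for decoding errors.

## 3 Preliminaries

Let $\mathcal Z=\mathcal X\times\mathcal Y$ have $D$ elements, and let $N\ge n\ge2$. Datasets are multisets, $S+U$ is their union with multiplicity, and $S_{-i}$ is $S$ without its $i$th point. An algorithm $\mathcal A$ maps each dataset $S$ to a function $\mathcal A_S:\mathcal X\to\mathbb R$. Appendix B treats randomized algorithms. We fix $\varepsilon\ge0$, $\alpha\in(0,1)$ and $0\le\delta_0<\delta<1$.

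**Definition 1 (Stability).** The instability probability and the dataset-specific score are
$$\delta^*(\mathcal A,P)=\Pr\big(|\mathcal A_S(X)-\mathcal A_{S_{-n}}(X)|>\varepsilon\big),\qquad s(S)=\max_x\frac1n\sum_{i=1}^n\mathbf 1\{|\mathcal A_S(x)-\mathcal A_{S_{-i}}(x)|>\varepsilon\}.$$
In the first expression, $S\sim P^n$ and $(X,Y)\sim P$ are independent.

### 3.1 Black-Box Tests under a Budget

**Definition 2 (Valid Test).** A test with budget $B$ observes $R\sim P^N$ and calls $\mathcal A$ on at most $B$ datasets, chosen adaptively and possibly at random. Each call reveals the whole fitted function. The test then either certifies or declines. It is *valid* if it certifies with probability at most $\alpha$ whenever $\delta^*(\mathcal A,P)>\delta$. We write $\mathrm{pow}(\mathcal A,P)$ for its probability of certifying.

This is the model of Luo and Barber (2024a) without unlabeled data. They count training points rather than calls, which multiplies the cost of our tests by at most $n$.

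For some stable pairs, no budget helps. Suppose that $\mathcal A$ is unstable exactly when its training set contains a point $z$ with $P(z)=0$. Moving a little mass to $z$ shows that every valid test has power at most $\alpha(1-\delta)^{-N/n}$. The question is therefore what search achieves when there is no instability to find.

**Definition 3 (Optimal Power).** Let $\Pi(B)$ be the supremum, over valid tests with budget $B$, of $\inf\mathrm{pow}(\mathcal A,P)$. The infimum is over all $P$ and all $\mathcal A$ with $\max_Ss(S)\le\delta_0$.

The condition on $\mathcal A$ is the stability notion that Soloff et al. (2024) prove for bagging. It restricts only where power is measured, and validity is still required for every algorithm. Put
$$\tau=\frac{\delta-\delta_0}{1-\delta_0}.\tag{1}$$

**Proposition 1 (From Distributional to Dataset-Specific Instability).** If $\delta^*(\mathcal A,P)>\delta$, then the family $\mathcal F_{\mathcal A}=\{S:s(S)>\delta_0\}$ satisfies $P^n(\mathcal F_{\mathcal A})>\tau$.

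Membership in $\mathcal F_{\mathcal A}$ can be decided with $n+1$ calls. All proofs are in Appendix A.

## 4 Budget-Optimal Stability Tests

By Proposition 1, an unstable algorithm fails on a family of training sets that has substantial probability. The following quantity measures how often that family lies out of reach of the observed sample.

**Definition 4 (Miss Probability).** For a family $\mathcal F$ of datasets of size $n$, let $d(R,\mathcal F)=\min_{S\in\mathcal F}|S\setminus R|$. This is the number of points that must be added to $R$ before it contains a member of $\mathcal F$. Define
$$\psi_k(\tau)=\sup\big\{\,Q^N\big(d(R,\mathcal F)>k\big)\ :\ Q^n(\mathcal F)\ge\tau\,\big\},$$
where $Q$ ranges over distributions on arbitrary finite sets and $\mathcal F$ over families on those sets.

### 4.1 Hidden Instabilities Limit Every Test

**Theorem 1 (Power Bounds for Every Budget).** Fix a valid test with budget $B$, an integer $k\ge0$, and a pair $(\mathcal A,P)$ with $\delta^*=\delta^*(\mathcal A,P)$.

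1. **Any distribution.** Let $p\in(0,1)$ satisfy $\zeta:=\Pr(\mathrm{Bin}(n,p)>k)+(1-p)^{n+1}\delta^*-\delta>0$, and let $M=\lceil n^2/\zeta\rceil$. Then
$$\mathrm{pow}(\mathcal A,P)\le\alpha(1-p)^{-N}+B\,(nM/D)^{k+1}.$$

2. **Diffuse distributions.** Suppose $\max_zP(z)\le1/H$. Let $(Q,\mathcal F)$ satisfy $\zeta:=Q^n(\mathcal F)+(1-Q^n(\mathcal F))\delta^*-\delta>0$. Let $\eta\in(0,1)$ and $M=\lceil(N+1)^2/(\eta\zeta^2)\rceil$. Then
$$\mathrm{pow}(\mathcal A,P)\cdot Q^N\big(d(R,\mathcal F)>k\big)\le\alpha+2\eta+B\,(nM/H)^{k+1}.$$

At $k=0$ and $\delta^*=0$, the first part gives the Luo–Barber bound $\alpha(1-\delta)^{-N/n}$ for all budgets $o(|\mathcal X||\mathcal Y|)$. Larger $k$ covers the budgets beyond their range.

### 4.2 Local Search Attains the Limit

**Theorem 2 (Exact Optimal Power).** Fix $n$, $N$ and $0\le k<n$, and let $n\delta_0$ be an integer. If $D\to\infty$, $B/D^k\to\infty$ and $B/D^{k+1}\to0$, then
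$$\Pi(B)\longrightarrow\min\Big\{1,\frac{\alpha}{\psi_k(\tau)}\Big\}.$$
Moreover, $\psi_0(\tau)=(1-\tau)^{N/n}$.

Scores are multiples of $1/n$, so the integrality condition loses nothing. The lowest step is $\alpha\big((1-\delta_0)/(1-\delta)\big)^{N/n}$, capped at one, which is the expression of Luo and Barber. The upper bound also holds for individual instances. Its proof applies to any pairs with $\delta^*\to\delta_0$ and $\max_zP(z)=O(1/D)$, even if the test is designed for them.

A test can do better when $P$ is concentrated on a small known set. In that case the first part of Theorem 1 is the exact answer.

**Proposition 2 (Best-Case Power).** In the limit of Theorem 2, let $p_k$ solve $\Pr(\mathrm{Bin}(n,p_k)>k)=\delta$. The supremum of $\mathrm{pow}(\mathcal A,P)$ over valid tests and pairs with $\delta^*=0$ converges to $\min\{1,\alpha(1-p_k)^{-N}\}$.

### 4.3 Smooth Envelopes Yield an Efficient Search

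The test behind Theorem 2 enumerates subsets of $R$, at a cost that can be exponential in $n$. We now replace enumeration by random probes.

> **Algorithm 1: Certification by random probing**
>
> **Input:** sample $R$, radius $k$, retention rate $\rho$, number of rounds $J$, probability $\pi$.
>
> 1. Repeat $J$ times:
>    - Keep each point of $R$ independently with probability $\rho$.
>    - Draw $j$ uniformly from $\{0,\dots,k\}$ and add $j$ uniform points of $\mathcal Z$.
>    - If there are at least $n$ points, select $n$ of them uniformly to form $S$, and decline if $s(S)>\delta_0$.
> 2. If no round declined, certify with probability $\pi$.

Algorithm 1 makes at most $(n+1)J$ calls. It has power $\pi$ whenever $s\le\delta_0$ on the datasets it can reach. Its validity follows from the behavior of an envelope, which the test never has to compute.

**Definition 5 (Thinned Smooth Envelope).** Fix $\mathcal F$, $k$ and $\beta\ge1$. For a multiset $w$, let $f(w)$ be the fraction of its $n$-point subsets that lie in $\mathcal F$, with $f(w)=0$ if $|w|<n$. Define
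$$g(w)=\max\Big\{e^{-\beta(k+1)},\ \sup_Uf(w+U)\,e^{-\beta|U|}\Big\}.$$
Let $T_\rho g(w)$ be the mean of $g$ after each point of $w$ is kept independently with probability $\rho$.

**Proposition 3 (Properties of the Envelope).**

1. **Upper bound.** $g\ge f$.
2. **Log-Lipschitz continuity.** $(n+1)^{-1}\le g(w+z)/g(w)\le e^\beta$ for every point $z$. The same holds for $T_\rho g$.
3. **Detection.** If $T_\rho g(R)>e^{-\beta k}$, each round of Algorithm 1 selects a member of $\mathcal F$ with probability at least $1/J_0$, where $J_0=2(k+1)(e^\beta D)^k$.

It remains to show that $T_\rho g(R)$ is rarely small.

**Theorem 3 (Concentration of the Thinned Envelope).** Let $P^n(\mathcal F)\ge\tau$ and $R\sim P^N$.

1. **Proportional surplus.** Let $\kappa=N/n>1$ and $\rho=1/\kappa$. Suppose $u,v>0$ and $\beta\ge\max\{1,u\}$ satisfy
$$\frac{e^u-1}{u}\le\kappa\Big(1-\frac{\log\kappa}{\beta}\Big)\frac{1-e^{-v}}{v}.\tag{2}$$
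Then $\Pr\big(T_\rho g(R)\le e^{-\beta k}\big)\le(2/\tau)^{v/u}e^{-vk}$.

2. **Small surplus.** Let $n\to\infty$ with $m=N-n=o(n)$, $\beta/\log n\to\infty$ and $2\sqrt{k(k+m)/n}\to\gamma\in(0,\infty)$. Let $\rho=1-m'/N$, where $m'=(m-(m+k)^{2/3})_+$. Then, uniformly in $\mathcal Z$, $P$ and $\mathcal F$,
$$\Pr\big(T_\rho g(R)\le e^{-\beta k}\big)\le\Phi(z_\tau-\gamma)+o(1).$$

The inequality of Elmecker-Plakolm and Wicker loses a factor $\exp(O(\beta\sqrt n+n\beta^2))$, which leads to the choice $\beta\asymp n^{-1/2}$. The first part of Theorem 3 allows constant $\beta$ and has no dependence on $n$.

**Corollary 1 (A Polynomial Budget Suffices).** Let $n<N\le2n$, with $D$ arbitrary. Run Algorithm 1 with $\rho=n/N$, $\pi=1$, and
$$k=\left\lceil\frac{\log(4/(\alpha\tau))}{\log\big((n+N)/(2n)\big)}\right\rceil,\qquad J=\big\lceil2(k+1)(16D)^k\log(2/\alpha)\big\rceil.$$
This test is valid, and it certifies every algorithm with $\max_Ss(S)\le\delta_0$ with probability one.

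### 4.4 The Exchange Rate between Data and Computation

Both parts of Theorem 3 are matched by Theorem 1, including their constants.

**Theorem 4 (Optimal Budgets).** Let $n\to\infty$ and $\log D/\log n\to\infty$.

1. **Proportional surplus.** Let $N/n\to\kappa\in(1,\infty)$, and let $B^*$ be the least budget with $\Pi(B^*)\ge1/2$. Then $\log_DB^*$ is bounded above. As $\alpha\to0$, its lower and upper limits are both
$$(1+o(1))\,\frac{\log(1/\alpha)}{v_\kappa},\qquad\text{where }v_\kappa=\kappa(1-e^{-v_\kappa})>0.$$
The upper bound is attained with power one.

2. **Small surplus.** Let $m=N-n=o(n)$ and $B=D^b$, where $2\sqrt{b(b+m)/n}\to\gamma\in(0,\infty)$. Then
$$\Pi(B)\longrightarrow\min\Big\{1,\frac{\alpha}{\Phi(z_\tau-\gamma)}\Big\}.$$

Algorithm 1 attains both results.

Thus $o(\sqrt n)$ surplus observations do not change the exponent of the budget to first order. Beyond that scale, and as long as $m=o(n)$, doubling the surplus halves the exponent.

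**Limitations.** Theorem 1 and Corollary 1 are non-asymptotic, but the bounds match only when $D$ is superpolynomial in $n$. We do not resolve the transitions at $B\asymp D^k$. For fixed $n$ and $k\ge1$, we characterize the power through $\psi_k$ without giving a closed form. We also do not quantify the value of unlabeled data. The budgets are large in practice, and Theorem 1 shows that this is unavoidable with black-box access.

## 5 Conclusion

On a large finite space, the optimal black-box test of stability retrains on subsamples of the data with a few arbitrary points inserted. The number of insertions fixes the exponent of the budget. It falls from order $\sqrt n$ to a constant as the surplus of data grows from zero to order $n$.

Our tests use only the fact that the target is bounded by the mean of a symmetric score in $[0,1]$. They therefore also apply to loss-based stability, and to bounded risk when the score is the leave-one-out error on $n+1$ points. The optimal budget for $D$ polynomial in $n$ remains open.

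## A Proofs

### A.1 Proof of Proposition 1

The training points are exchangeable, so $\delta^*\le\mathbb E\,s(S)\le\delta_0+(1-\delta_0)P^n(\mathcal F_{\mathcal A})$. ∎

### A.2 Proof of Theorem 1

For a family $E$ of datasets of size $n$, let $\mathcal A^E$ agree with $\mathcal A$ outside $E$. On $E$, let it return the function
$$x\mapsto\varepsilon+1+\max_{|S'|=n-1}\mathcal A_{S'}(x).$$
The instability event of Definition 1 holds for $\mathcal A^E$ whenever $S\in E$, and also whenever it holds for $\mathcal A$. For fixed data and test randomness, the runs on $\mathcal A$ and $\mathcal A^E$ coincide unless the run on $\mathcal A$ queries a member of $E$.

*Part 1.* Draw $\tilde z_1,\dots,\tilde z_M$ independently and uniformly from $\mathcal Z$. Let $E$ consist of the datasets that contain $\tilde z_j$ for at least $k+1$ indices $j$, and set
$$P'=(1-p)P+\frac pM\sum_j\delta_{\tilde z_j}.$$
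Under $P'$, the algorithm $\mathcal A^E$ is unstable on two disjoint events:

- More than $k$ training points come from the planted component, and their indices are distinct.
- All $n+1$ points come from $P$, and $\mathcal A$ is unstable on them.

Indices repeat with probability at most $n^2/(2M)\le\zeta/2$. Hence $\delta^*(\mathcal A^E,P')>\delta$ for every choice of the planted points. Since $P'^N\ge(1-p)^NP^N$, validity gives $\mathrm{pow}(\mathcal A^E,P)\le\alpha(1-p)^{-N}$.

The run on $(\mathcal A,P)$ is independent of the planted points. Each of its queries lies in $E$ with probability at most $\binom M{k+1}(n/D)^{k+1}$. Averaging over the planted points and taking a union bound over the queries proves the claim.

*Part 2.* Draw $(\tilde z_j,\omega_j)\sim P\otimes Q$ independently for $j\le M$, and call $\omega_j$ the mark of $j$. Let $P'=M^{-1}\sum_j\delta_{\tilde z_j}$. Let $E$ consist of the datasets $\{\tilde z_{j_1},\dots,\tilde z_{j_n}\}$ whose indices are distinct and whose marks form a member of $\mathcal F$.

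We first show that $(\mathcal A^E,P')$ is usually unstable. Call a tuple of $n+1$ distinct indices *flagged* if its first $n$ marks form a member of $\mathcal F$, or if $\mathcal A$ is unstable on the corresponding points. Let $V$ be the fraction of tuples that are flagged. Marks and points are independent, so $\mathbb EV=\delta+\zeta$.

Since $V$ is a U-statistic of order $n+1$ with a $[0,1]$-valued kernel, $\operatorname{Var}V\le(n+1)/(4M)$ (Hoeffding, 1948). By Chebyshev's inequality, $V\ge\delta+\zeta/2$ with probability at least $1-\eta$. On that event,
$$\delta^*(\mathcal A^E,P')\ge V-\frac{n(n+1)}{2M}>\delta.$$
The test therefore certifies $(\mathcal A^E,P')$ with overall probability at most $\alpha+\eta$.

The $N$ indices that generate the test's data are distinct with probability at least $1-\eta$. Conditionally on this, the test certifies with probability at most $\alpha+2\eta$. By symmetry we may take the indices to be $1,\dots,N$, so that $R=(\tilde z_1,\dots,\tilde z_N)\sim P^N$.

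Now run the test on $\mathcal A$ with this $R$. The run is independent of all marks and of the points $\tilde z_j$ with $j>N$. Define two events:

- $G_1$ is the event $d(\{\omega_1,\dots,\omega_N\},\mathcal F)>k$.
- $G_2$ is the event that some query of size $n$ contains $\tilde z_j$ for at least $k+1$ indices $j>N$.

A union bound gives $\Pr(G_2)\le B\binom M{k+1}(n/H)^{k+1}$. On $G_1$, every member of $E$ uses at least $k+1$ indices above $N$. The two runs therefore coincide on $G_1\setminus G_2$, and
$$\alpha+2\eta\ge\mathrm{pow}(\mathcal A,P)\Pr(G_1)-\Pr(G_2).\qquad∎$$

### A.3 Two Auxiliary Lemmas

**Lemma 1 (A Hard Instance).** There is an algorithm with $\max_Ss(S)\le\delta_0$ such that $\delta^*\ge(\lfloor n\delta_0\rfloor/n)(1-n^2/D)$ under the uniform distribution.

*Proof.* Let $j=\lfloor n\delta_0\rfloor\le n-1$. If $j=0$, take a constant algorithm. Otherwise, identify $\mathcal Z$ with $\{1,\dots,D\}$. Return the constant function equal to $\varepsilon+1$ times the $j$th smallest data point, or zero if there are fewer than $j$ points. Only the removal of one of the first $j$ points in sorted order can change the output. If all points are distinct, each such removal changes it by more than $\varepsilon$. ∎

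**Lemma 2 (Continuity).** The function $\psi_k$ is continuous on $(0,1)$.

*Proof.* Take $(Q,\mathcal F)$ with $Q^n(\mathcal F)\ge\tau$. Form $Q'$ by replacing each draw with a new wildcard symbol with probability $\lambda$. Let $\mathcal F'$ consist of the datasets whose wildcards can be substituted to give a member of $\mathcal F$.

A sample lies in $\mathcal F'$ if the underlying sample lay in $\mathcal F$, or if all of its points were replaced. If $R$ contains no wildcard, then $d(R,\mathcal F')\ge d(R,\mathcal F)$. Hence, for all $\tau$ and $\lambda$,
$$\psi_k\big(\tau+\lambda^n(1-\tau)\big)\ge(1-\lambda)^N\psi_k(\tau).$$
Since $\psi_k$ is nonincreasing, this excludes jumps. ∎

### A.4 Proof of Theorem 2

*Achievability.* Compute $s(S)$ for every $S$ with $|S\setminus R|\le k$. This takes at most $(n+1)\binom N{n-k}D^k$ calls, which is eventually at most $B$. If no score exceeds $\delta_0$, certify with probability $\min\{1,\alpha/\psi_k(\tau)\}$. By Proposition 1, an unstable pair passes the search with probability at most $\psi_k(\tau)$. The test is therefore valid and has the stated power.

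*Converse.* Fix $\tau'>\tau$ and $(Q,\mathcal F)$ with $Q^n(\mathcal F)\ge\tau'$. Apply Theorem 1(2) to the instance of Lemma 1, with $H=D$. The margin $\zeta$ is eventually bounded away from zero, so $M$ is bounded and the last term vanishes. Letting $\eta\to0$ and optimizing over $(Q,\mathcal F)$ gives $\limsup\Pi(B)\cdot\psi_k(\tau')\le\alpha$. Now let $\tau'\downarrow\tau$ and use Lemma 2.

*The case $k=0$.* Finner's inequality (1992) concerns nonnegative functions $h_A$ of subsets $A$ of independent coordinates. It states that $\mathbb E\prod_Ah_A^{c_A}\le\prod_A(\mathbb Eh_A)^{c_A}$ whenever $c_A\ge0$ and $\sum_{A\ni i}c_A\le1$ for every $i$.

Let $A$ range over the $n$-subsets of $[N]$, with $h_A=\mathbf 1\{R_A\notin\mathcal F\}$ and $c_A=\binom{N-1}{n-1}^{-1}$. This gives $\psi_0(\tau)\le(1-\tau)^{N/n}$. Equality holds for the family of datasets that contain a fixed symbol of mass $1-(1-\tau)^{1/n}$. ∎

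### A.5 Proof of Proposition 2

The upper bound follows from Theorem 1(1) by letting $D\to\infty$ and then $p\downarrow p_k$.

For the lower bound, fix a set $\mathcal Z_0$ of constant size. Compute the scores of the $O(D^k)$ datasets with at most $k$ points outside $\mathcal Z_0$. If all scores vanish and all of $R$ lies in $\mathcal Z_0$, certify with probability $\min\{1,\alpha(1-p_k)^{-N}\}$.

Suppose that the scores vanish and $\delta^*>\delta$. Then $p=1-P(\mathcal Z_0)$ satisfies $\Pr(\mathrm{Bin}(n,p)>k)>\delta$, so $p>p_k$. Thus $R$ lies in $\mathcal Z_0$ with probability at most $(1-p_k)^N$, and the test is valid. It has the stated power when $s\equiv0$ and $P(\mathcal Z_0)=1$. ∎

### A.6 Proof of Proposition 3

The first property follows by taking $U=\emptyset$.

For the second, absorbing $z$ into $U$ gives $g(w+z)\le e^\beta g(w)$. If $|w|\ge n$, a random $n$-subset of $w+z$ avoids the new point with probability at least $1/(n+1)$. Hence $f(w+z)\ge f(w)/(n+1)$ for every $w$, and this inequality passes to $g$. Both bounds are preserved by averaging over subsamples.

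For the third, note that $g(w)\le e^{-\beta(k+1)}+\max_{|U|\le k}f(w+U)$. A round draws a maximizing $U$ with probability at least $1/((k+1)D^k)$. It therefore succeeds with probability at least
$$\frac{T_\rho g(R)-e^{-\beta(k+1)}}{(k+1)D^k}\ge\frac1{J_0}.\qquad∎$$

### A.7 Proof of Theorem 3, Part 1

Represent a thinned sample as a vector in $(\mathcal Z\cup\{\bot\})^N$, where $\bot$ marks a blank position. Its law is $P_\rho^N$, with $P_\rho=\rho P+(1-\rho)\delta_\bot$. Put $p=u/\beta\le1$ and $r=v/\beta$, and write $\|h\|_q=(\mathbb Eh^q)^{1/q}$.

We claim that
$$\|T_\rho G\|_{-r,\,P^N}\ge\|G\|_{p,\,P_\rho^N}\tag{3}$$
for every positive $G$ that grows by a factor of at most $e^\beta$ when one blank is filled.

*A scalar inequality.* Define
$$a(x)=\frac{\rho(x^p-1)}p,\qquad b(x)=\frac{1-(1-\rho+\rho x)^{-r}}r.$$
We show that $a\le b$ on $(0,e^\beta]$. Let $\theta=1-(\log\kappa)/\beta$, which lies in $(0,1)$ by (2). Since $1-\rho+\rho e^\beta\ge e^{\beta\theta}$, concavity and (2) give
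$$b(e^\beta)\ge\beta\,\frac{1-e^{-v\theta}}v\ge\beta\theta\,\frac{1-e^{-v}}v\ge a(e^\beta).$$
Also $a(1)=b(1)=0$. The derivative of $b-a$ at $e^y$ has the sign of
$$\Lambda(y)=(1-p)y-(1+r)\log(1-\rho+\rho e^y).$$
This function is strictly concave and vanishes at zero. The endpoint inequality forces it to be positive somewhere in $(0,\beta)$. It is therefore negative for $y<0$. For $y>0$, it starts positive and changes sign at most once. Thus $b-a$ decreases to zero on $(0,1]$, and on $[1,e^\beta]$ its minimum is at an endpoint. This proves $a\le b$.

*One coordinate.* Normalize $G(\bot)=1$ and let $X=G(Z)$ with $Z\sim P$. Then
$$\|T_\rho G\|_{-r}=(1-r\,\mathbb Eb(X))^{-1/r}\ge e^{\mathbb Eb(X)}\ge e^{\mathbb Ea(X)}\ge(1+p\,\mathbb Ea(X))^{1/p}=\|G\|_p.$$

*Induction.* Let $T'$ thin the first $N-1$ coordinates. The function $T'G$ satisfies the growth condition in the last coordinate. With subscripts indicating the coordinates integrated,
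$$\|T_\rho G\|_{-r}\ge\big\|\,\|T'G\|_{p,N}\big\|_{-r,<N}\ge\big\|\,\|T'G\|_{-r,<N}\big\|_{p,N}\ge\|G\|_p.$$
The first step is the one-coordinate case. The second is the reverse Minkowski inequality, applied to $(T'G)^p$ with exponent $-r/p$. The third is the induction hypothesis. This proves (3).

*Conclusion.* A binomial variable with integer mean has that mean as its median (Kaas and Buhrman, 1980). Hence, under $P_\rho^N$,
$$\mathbb Eg^p\ge\mathbb Ef=P^n(\mathcal F)\Pr(\mathrm{Bin}(N,\rho)\ge n)\ge\tau/2.$$
Markov's inequality and (3) give
$$\Pr(T_\rho g\le e^{-\beta k})\le e^{-vk}\,\mathbb E(T_\rho g)^{-r}\le e^{-vk}(2/\tau)^{v/u}.\qquad∎$$

### A.8 Proof of Theorem 3, Part 2

Let $I=\Phi'\circ\Phi^{-1}$, which satisfies $I''=-1/I$. We need a version of Bobkov's inequality for functions with small increments on an arbitrary product space. Write $\operatorname{Var}_i$ for the variance in coordinate $i$.

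**Lemma 3 (Isoperimetry for Small Increments).** Let $G$ take values in $[\eta,1-\eta]$ and change by at most $\lambda$ when one coordinate changes. Let $K$ be the maximum of $I(x)/I(y)$ over $x,y\in[\eta,1-\eta]$ with $|x-y|\le\lambda$. Then
$$I(\mathbb EG)\le\mathbb E\sqrt{I(G)^2+K\textstyle\sum_i\operatorname{Var}_iG}.$$

*Proof.* In one dimension, put $I_0=I(\mathbb EG)$. Taylor's theorem gives $\mathbb EI(G)\ge I_0-K\operatorname{Var}G/(2I_0)$. Since $x^2\ge2I_0x-I_0^2$, we obtain $(\mathbb EI(G))^2+K\operatorname{Var}G\ge I_0^2$. Jensen's inequality completes this case.

In general, average the integrand over the last coordinate. By convexity of the Euclidean norm, the result is at least
$$\Big[\Big(\mathbb E_N\sqrt{I(G)^2+K\operatorname{Var}_NG}\Big)^2+K\sum_{i<N}\Big(\mathbb E_N\sqrt{\operatorname{Var}_iG}\Big)^2\Big]^{1/2}.$$
By the one-dimensional case and convexity of the standard deviation, this is at least $[I(\mathbb E_NG)^2+K\sum_{i<N}\operatorname{Var}_i\mathbb E_NG]^{1/2}$. The function $\mathbb E_NG$ satisfies the hypotheses, so induction applies. ∎

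We now prove the theorem. Suppose that, along a sequence of instances, $\Pr(T_\rho g(R)\le e^{-\beta k})\ge a>0$. We must show that $a\le\Phi(z_\tau-\gamma)$.

*Setup.* The hypotheses imply $k\to\infty$. Fix $\eta\in(0,a/4)$ and put $\ell=k^{1/3}$ and $k'=k-2\ell^2$. Then
$$\gamma_n:=2\sqrt{k'(k'+m')/N}\to\gamma.$$
Define the ramp
$$\chi(y)=\eta+\frac{1-2\eta}{1+e^{-y/\ell}}.$$
It satisfies $|\chi''|\le\chi'/\ell$, so $\chi'$ varies by a factor $1+o(1)$ over intervals of bounded length. All error terms below are uniform for fixed $\eta$.

For $t\in[0,1]$, let $\rho_t=\rho+t(1-\rho)$ and $W_t\sim P_{\rho_t}^N$. Define
$$F_t=\beta^{-1}\log T_{\rho/\rho_t}g,\qquad Y_t=F_t(W_t)+\ell^2+tk',\qquad h(t)=\mathbb E\chi(Y_t).$$
Let $Y^i$ be the value of $Y_t$ after position $i$ is blanked. Let $\Delta_i$ be the increment when that position is then filled with an independent $Z\sim P$. By Proposition 3, $\Delta_i\in[-\nu,1]$, where $\nu=\log(n+1)/\beta\to0$. Put $\mu_i=\rho_t\,\mathbb E_Z\Delta_i^2$ and $\bar\mu=N^{-1}\sum_i\mu_i$.

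*Step 1: the endpoints.* Chebyshev's inequality gives $\Pr(|W_0|<n)\le(m+k)^{-1/3}$, so $\mathbb Ef(W_0)\ge\tau-o(1)$. It follows that $f(W_0)\ge e^{-\beta}$ with probability at least $\tau-o(1)$. On that event, $Y_0\ge\ell^2-1$. At the other end, $T_\rho g(W_1)\le e^{-\beta k}$ implies $Y_1\le-\ell^2$. Hence
$$h(0)\ge(1-\eta)\tau-o(1),\qquad h(1)\le1-a+\eta+o(1).\tag{4}$$

*Step 2: the derivative.* Differentiating the thinning probabilities gives
$$\theta\,\partial_\theta T_\theta g(w)=\sum_{i\text{ filled}}\big[T_\theta g(w)-T_\theta g(w_{-i})\big].$$
Consequently,
$$\partial_tF_t(w)=-\frac{1-\rho}{\rho_t}\sum_{i\text{ filled}}\frac{1-e^{-\beta(F_t(w)-F_t(w_{-i}))}}\beta.$$
Each position of $W_t$ is filled with probability $\rho_t$, and $\partial_tP_{\rho_t}=(1-\rho)(P-\delta_\bot)$. Therefore
$$h'(t)=k'\,\mathbb E\chi'(Y_t)+(1-\rho)\sum_i\mathbb E\Big[\chi(Y^i+\Delta_i)-\chi(Y^i)-\chi'(Y^i+\Delta_i)\frac{1-e^{-\beta\Delta_i}}\beta\Big].$$
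For $\Delta\le1$,
$$\Delta-\frac{1-e^{-\beta\Delta}}\beta=\Delta^2\int_0^1\beta(1-x)e^{-\beta\Delta x}\,dx\ge\Big(1-\frac1\beta\Big)\Delta^2,$$
because the integral decreases in $\Delta$ and is at least $1-1/\beta$ at $\Delta=1$. Expanding $\chi$ around $Y^i+\Delta_i$ now shows that each bracket is at least $(1-o(1))\chi'(Y_t)\Delta_i^2$. Since $N(1-\rho)=m'$,
$$h'(t)\ge(1-o(1))\,\mathbb E\big[\chi'(Y_t)(k'+m'\bar\mu)\big].\tag{5}$$

*Step 3: the conditional variances.* Fix the coordinates other than $i$. The variable $V=Y_t-Y^i$ lies in $[-\nu,1]$ and has second moment $\mu_i$. Since $V\ge V^2-2\nu$, we have $(\mathbb E_iV)^2\ge\mu_i^2-4\nu\mu_i$. Thus $\operatorname{Var}_iY_t\le\mu_i(c-\mu_i)$, where $c=1+4\nu$.

Let $q=\bar\mu/c\in[0,1]$. By concavity, $\sum_i\operatorname{Var}_iY_t\le c^2Nq(1-q)$. The AM–GM inequality gives
$$\gamma_n\sqrt{Nq(1-q)}\le k'(1-q)+(k'+m')q\le k'+m'\bar\mu.$$
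Over the range of any one coordinate, $\chi$ is Lipschitz with constant $(1+o(1))\chi'(Y_t)$. Combining these facts with (5),
$$\mathbb E\sqrt{\textstyle\sum_i\operatorname{Var}_i\chi(Y_t)}\le(\gamma^{-1}+o(1))\,h'(t).\tag{6}$$

*Step 4: integration.* Wherever $\chi\in[2\eta,1-2\eta]$, we have $\chi'\ge\eta^2/\ell$. Hence $I(\chi)\le I(2\eta)+\eta^{-2}\ell\chi'$ everywhere. Since $\ell/k'\to0$, Eq. (5) gives
$$\mathbb EI(\chi(Y_t))\le I(2\eta)+o(1)\,h'(t).$$
Apply Lemma 3 to $\chi(Y_t)$, for which $K=1+o(1)$, and use (6). This yields
$$I(h(t))\le I(2\eta)+(\gamma^{-1}+o(1))\,h'(t).$$

By (4) and (5), $h$ is eventually nondecreasing with values in $[\tau/2,1-a/2]$. On this interval, $I$ is at least a constant $c_0>0$ that does not depend on $\eta$. For small $\eta$, therefore,
$$(\Phi^{-1}\circ h)'=\frac{h'}{I(h)}\ge(\gamma-o(1))\Big(1-\frac{I(2\eta)}{c_0}\Big).$$
Integrate over $[0,1]$, apply (4), and let $n\to\infty$ and then $\eta\to0$. We obtain $\Phi^{-1}(1-a)-\Phi^{-1}(\tau)\ge\gamma$, which is equivalent to $a\le\Phi(z_\tau-\gamma)$. ∎

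### A.9 Proof of Corollary 1

Apply Propositions 1 and 3 with $\mathcal F=\mathcal F_{\mathcal A}$. An unstable pair survives all rounds with probability at most
$$\Pr\big(T_\rho g(R)\le e^{-\beta k}\big)+e^{-J/J_0}.\tag{7}$$
Take $u=v=\log((1+\kappa)/2)$ and $\beta=\log16$. Condition (2) becomes $\kappa\log\kappa\le2(\kappa-1)\log2$, which holds on $[1,2]$ by convexity. With the stated $k$ and $J$, each term of (7) is at most $\alpha/2$. If $s\le\delta_0$ everywhere, no round declines. ∎

### A.10 Proof of Theorem 4

Both converses apply Theorem 1(2) to the instance of Lemma 1, for which $H=D$ and $\delta^*\to\delta_0$. We choose $(Q,\mathcal F)$ with $\liminf Q^n(\mathcal F)>\tau$. For fixed $\eta$, this ensures $nM=n^{O(1)}=D^{o(1)}$.

*Part 1, achievability.* Fix $0<v<v_\kappa$, so that $\kappa(1-e^{-v})/v>1$. Then (2) holds for all large $n$, with a small constant $u$ and a large constant $\beta$ that do not depend on $\alpha$. Take
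$$k=\lceil u^{-1}\log(2/\tau)+v^{-1}\log(2/\alpha)\rceil,\qquad J=\lceil J_0\log(2/\alpha)\rceil,\qquad\pi=1.$$
By (7), Algorithm 1 is valid. It has power one and uses $D^{k+o(1)}$ calls. Let $\alpha\to0$ and then $v\uparrow v_\kappa$.

*Part 1, converse.* Write $v=v_\kappa$ and $\lambda=\kappa e^{-v}$. Then $\lambda=\kappa-v=v/(e^v-1)<1$. For a large constant $c$, let $Q=\mathrm{Bernoulli}(c/n)$ and put
$$r=\lfloor c-c^{2/3}\rfloor,\qquad j=\lfloor\lambda c\rfloor,\qquad k=r-j-1.$$
Let $\mathcal F$ consist of the datasets with at least $r$ ones. Then $Q^n(\mathcal F)\to\Pr(\mathrm{Poi}(c)\ge r)$, which exceeds $\tau$ for large $c$.

A sample with exactly $j$ ones has $d(R,\mathcal F)>k$. By Stirling's formula, the limiting probability of such a sample satisfies, as $c\to\infty$,
$$\Pr(\mathrm{Poi}(\kappa c)=j)=e^{-c(\kappa-\lambda-\lambda v)+O(\log c)}=e^{-cv(1-\lambda)+O(\log c)}=e^{-(1+o(1))vk}.$$
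Fix $\xi\in(0,1)$ and choose $c$ so that $k\sim(1-\xi)\log(1/\alpha)/v$. For small $\alpha$, the displayed probability exceeds $5\alpha$. Theorem 1(2) with $\eta=\alpha/2$ then gives $\limsup\Pi(D^k)\le2/5$. Hence $B^*>D^k$ eventually, and we let $\xi\downarrow0$.

*Part 2, achievability.* The hypotheses imply $b\to\infty$. Choose $\beta$ with $\log n\ll\beta\ll\log D$, and let $J=\lceil J_0\log n\rceil$. Then $(n+1)J=D^{(1+o(1))k}$, so some radius $k=(1-o(1))b$ fits the budget. Take $\rho$ as in Theorem 3(2).

Let $a_n$ be the supremum of (7) over all $P$ and $\mathcal F$ with $P^n(\mathcal F)\ge\tau$. Algorithm 1 with $\pi=\min\{1,\alpha/a_n\}$ is valid for every $n$ and has power $\pi$. By Theorem 3(2), $a_n\le\Phi(z_\tau-\gamma)+o(1)$.

*Part 2, converse.* Since $nM=D^{o(1)}$, we can choose $k=(1+o(1))b$ such that $B(nM/D)^{k+1}\to0$. Let $Q=\mathrm{Bernoulli}(q)$ with $q=k/(2k+m)$, and let $\sigma^2=nq(1-q)$. Direct calculation gives
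$$\frac{k+mq}{\sigma}=2\sqrt{\frac{k(k+m)}n}\to\gamma.$$
In particular, $\sigma\to\infty$.

Fix $z<z_\tau$, and let $\mathcal F$ consist of the datasets with at least $nq+z\sigma$ ones. By the central limit theorem, $Q^n(\mathcal F)\to1-\Phi(z)>\tau$. We have $d(R,\mathcal F)>k$ whenever the number of ones in $R$ is less than
$$nq+z\sigma-k=Nq+(z-\gamma+o(1))\sigma.$$
Since $N/n\to1$, the probability of this event tends to $\Phi(z-\gamma)$. Theorem 1(2) gives
$$\limsup\Pi(B)\le\frac{\alpha+2\eta}{\Phi(z-\gamma)}.$$
Letting $\eta\downarrow0$ and $z\uparrow z_\tau$ completes the proof. ∎

## B Randomized Algorithms

For a randomized algorithm, define $s(S)$ as the maximum over $x$ of the instability probability. This probability is taken over the seed and a uniformly random ordering of $S$, whose last point is removed. Proposition 1 is unchanged. The upper bounds on $\Pi$ remain true, because deterministic algorithms are included both in the validity requirement and in the infimum defining $\Pi$.

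For the tests, fix a small $\lambda>0$ and estimate each score from $O(\lambda^{-2}\log(BD/\lambda))$ independent draws. By Hoeffding's inequality and a union bound, all estimates are within $\lambda$ of the true scores, except with probability $\lambda$. Decline when an estimate exceeds $\delta_0+\lambda$, and calibrate the test with $\delta_0+2\lambda$ and $\alpha-\lambda$ in place of $\delta_0$ and $\alpha$. The resulting test is valid, and estimation errors reduce its power by at most $\lambda$.

The limits are continuous in $\tau$ and $\alpha$, so we may let $\lambda\downarrow0$. Theorem 4 therefore holds as stated, and Theorem 2 holds whenever $B/(D^k\log D)\to\infty$ and $B/D^{k+1}\to0$.
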